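\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Stationary Points of Nonsmooth Multi-convex Problems: Deterministic Convergence and Near-Optimal Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When the blocks of a multi-convex objective are coupled nonsmoothly, the Alternating Direction Method of Multipliers (ADMM) is only guaranteed to reach Nash points, which need not be stationary. For general Lipschitz objectives, deterministic methods need exponentially many queries to reach even an approximate stationary point. We prove that multi-convexity alone removes this obstacle. For any Lipschitz objective with $n$ convex blocks, a deterministic algorithm finds a $(\delta,\eps)$-Goldstein stationary point with $O(\delta^{-1}\eps^{-3})$ subgradients and $\tilde O(n\delta^{-1}\eps^{-3})$ function values, independently of the dimension. No smoothness, weak convexity or difference-of-convex structure is assumed. Combined with ADMM, the algorithm yields limit points that satisfy the Karush--Kuhn--Tucker (KKT) conditions. The rate is optimal up to logarithmic factors for every fixed $n\ge2$, even among randomized algorithms. We also show that deterministic methods limited to block subproblems and function values admit no dimension-free bound.
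\end{abstract}

\section{Introduction}
Many learning models, including matrix factorization and sign-constrained multi-task learning, are multi-convex: the objective is convex in each block of variables when the other blocks are held fixed. Wang and Zhao \cite{wz} studied ADMM for such models in the form
\[
\min\nolimits_{x,z}\ f(x_1,\dots,x_n)+h(z)\quad s.t.\ \sum\nolimits_{i=1}^nA_ix_i-z=0 .
\]
Their analysis allows the coupling $f$ to be nonsmooth, and it concludes that limit points are Nash points, at which no single block can be improved.

For a nonsmooth coupling this conclusion can be weak. Take $f(x_1,x_2)=\max\{x_1,x_2,-1\}$ and $h=0$, with the constraint $z=x$. ADMM started at zero never moves. Yet the problem is convex, and every subgradient at zero has norm at least $1/\sqrt2$. General nonsmooth optimization offers no deterministic remedy, since approximate stationarity for Lipschitz functions takes exponentially many deterministic queries \cite{dy,k1}. The deterministic bounds that we know of require control of the nonconvexity along \emph{all} lines, while multi-convexity concerns only lines inside one block.

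This paper asks whether convexity in each block is enough to compute stationary points deterministically, and at what cost. Let $G$ be the Lipschitz constant, $\Delta$ the initial objective gap and $p$ the total dimension. Our contributions are as follows.
\begin{itemize}
\item We give a deterministic method that finds a $(\delta,\eps)$-stationary point of any multi-convex function. It uses $O(\Delta G^2\delta^{-1}\eps^{-3})$ subgradients and $O(n\log^2(2nG/\eps))$ function values per subgradient. A variant uses $\tilde O(p\Delta G^2\delta^{-1}\eps^{-3})$ values and no subgradients. The main tool is a constructive mean value inequality for multi-convex functions.
\item We attach the method to ADMM as an escape step, which runs when a sweep makes little progress. As the tolerances decrease, every limit point of the outputs is a KKT point. No rank or strong convexity condition is needed.
\item We prove that every randomized algorithm needs $\tilde\Omega(\Delta G^2\delta^{-1}\eps^{-3})$ queries, already for two blocks. We also prove that deterministic methods based on block subproblems and function values need $\Omega(p)$ queries at constant accuracy.
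\end{itemize}
Section \ref{sec:rel} reviews earlier work. Section \ref{sec:main} presents the algorithm, its guarantees and the lower bounds. Section \ref{sec:app} gives applications, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Related Work}\label{sec:rel}
\textbf{Multi-convex optimization and ADMM:} Block coordinate methods reach stationary points when the nonsmooth part is separable, or under a regularity condition that makes blockwise optimality sufficient \cite{tseng,xy}. The nonconvex ADMM analysis of Wang, Yin and Zeng \cite{wyz} requires a Lipschitz differentiable coupling. Wang and Zhao \cite{wz} drop this requirement and obtain Nash points. Recent work on multi-block difference-of-convex functions also measures convergence by a blockwise residual \cite{fat}.

\noindent\textbf{Complexity of nonsmooth optimization:} Building on Goldstein \cite{gold}, Zhang et al.\ \cite{zhang} obtained the dimension-free rate $\delta^{-1}\eps^{-3}$ with a randomized line search; see also \cite{cmo,davis}. A randomized method based on function values attains $O(p\delta^{-1}\eps^{-3})$ \cite{ks}. Dimension-free deterministic bounds are impossible for general Lipschitz functions \cite{jordan,ts}, and the deterministic cost is in fact exponential in $p$ \cite{dy,k1}. Bisection handles smooth or weakly convex objectives, at a cost logarithmic in the corresponding modulus \cite{davis,jordan}.

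The closest deterministic result is due to Kong and Lewis \cite{kl}. They use a directional subgradient oracle and pay an extra factor $1+M/\eps$, where $M$ measures nonconvexity along segments. Multi-convex functions can be irregular along diagonal lines \cite{kp} and need not be differences of convex functions \cite{cfm}. Our bound involves no such modulus. For jointly convex functions, subgradients can be recovered from values by random sampling \cite{lsv}; our search does this deterministically under separate convexity.

\noindent\textbf{Lower bounds:} Kornowski \cite{k2} proved an $\Omega(\delta^{-1}\eps^{-3})$ bound for zero-respecting algorithms on general Lipschitz functions, in a range with $\eps=O(\delta G^2/\Delta)$. Like his construction, ours is a chain of about $1/(\delta\eps)$ stages with about $\eps^{-2}$ coordinates each. Our function must also be biconvex, which we achieve with a function from Burkholder's martingale theory \cite{burk}. The random rotation argument is standard \cite{cdhs}.

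\section{Stationary Points of Multi-convex Problems}\label{sec:main}
\subsection{Preliminaries}
Write $x=(x_1,\dots,x_n)\in\R^p$, and let $\B(x,\delta)$ be the closed Euclidean ball. A \emph{block direction} is a vector supported in one block. A function $\Phi:\R^p\to\R$ is \emph{multi-convex} if it is convex on every line parallel to a block direction; for $n=2$ it is called \emph{biconvex}. Such a function is locally Lipschitz \cite{dac}. Its Clarke subdifferential $\partial\Phi(x)$ is the convex hull of the limits of gradients at points tending to $x$, and any null set may be excluded in forming these limits \cite{clarke}.

\begin{definition}[Stationary Point]
A point $x$ is stationary if $0\in\partial\Phi(x)$. It is $(\delta,\eps)$-stationary if $\dist(0,\partial_\delta\Phi(x))\le\eps$, where $\partial_\delta\Phi(x)=\operatorname{conv}\bigcup_{v\in\B(x,\delta)}\partial\Phi(v)$.
\end{definition}
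\begin{definition}[Nash Point]
A point $x$ is a Nash point if $\Phi(x+e)\ge\Phi(x)$ for every block direction $e$.
\end{definition}
Stationary points of multi-convex functions are Nash points by Lemma \ref{lem:block}. The example in the Introduction shows that the converse fails.

\subsection{The algorithm}
\begin{problem}
$\quad\min_{x,z}\ f(x_1,\dots,x_n)+h(z)\quad s.t.\ Ax-z=0.$
\end{problem}
Here $f:\R^p\to\R$ is multi-convex, $h$ is finite and convex, and $A=[A_1,\dots,A_n]$ is arbitrary. The reduced objective $\Phi(x)=f(x)+h(Ax)$ is multi-convex. We start at $x^0$ with $\Phi(x^0)-\inf\Phi\le\Delta<\infty$.

\begin{assumption}[Lipschitz Continuity]\label{as:lip}
$\Phi$ is $G$-Lipschitz on $\B(x,\delta)$ whenever $\Phi(x)\le\Phi(x^0)$.
\end{assumption}
\begin{assumption}[Smooth Last Block]\label{as:h}
$h$ is differentiable and $\nabla h$ is $H$-Lipschitz.
\end{assumption}
Assumption \ref{as:lip} holds for some $G$ whenever the initial level set is bounded. Assumption \ref{as:h} is needed only for the ADMM sweeps. Throughout, $0<\eps\le G$ and $\eta=\delta\eps/32$.

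The method has two modes. In \emph{mode S} it receives exact values of $\Phi$ and arbitrary elements of $\partial\Phi$, and we set $N=n$. In \emph{mode V} it receives only values, and we set $N=p$. Let $m\ge2$ be the least integer with
\begin{equation}\label{eq:m}
56\,GNm\,2^{-m}\le\eps,
\end{equation}
and put $\lambda=2^{-m}$. Thus $m=O(\log(2NG/\eps))$. For a unit vector $u$, the \emph{slope} of a function $\Psi$ on $[w-\ell u,w]$ is $(\Psi(w)-\Psi(w-\ell u))/\ell$.

Algorithm \ref{alg:search} is the new ingredient. It seeks a subgradient whose component along $u$ is nearly as large as the slope of $\Phi$ on a given segment. Each round considers two parallel segments, displaced along a block direction $e_i$. Convexity along $e_i$ puts the partial derivative below a threshold $\theta_i$ on the first segment or above it on the second. Which alternative holds varies along the segments. The function $\Psi$ in Line 5 always selects a segment on which the corresponding bound holds. Bisection on $\Psi$ therefore halves the range of the partial derivative while nearly preserving the slope.

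\begin{algorithm}[ht]
\caption{Search$(x,u)$, where $\|u\|=1$}\label{alg:search}
\begin{algorithmic}[1]
\STATE In mode S, choose a unit vector $e_i$ in each block so that $u\in\operatorname{span}\{e_1,\dots,e_n\}$. In mode V, let $e_1,\dots,e_p$ be the coordinate vectors.
\STATE $w\leftarrow x+\delta u/4$, $\ell\leftarrow\delta/4$, and $\theta_i\leftarrow0$ for all $i$.
\FOR{$i=1$ to $N$}
\FOR{$j=1$ to $m$}
\STATE Fix $s=\lambda\ell$ and $\Psi(v)=\max\{\Phi(v),\ \Phi(v+se_i)-\theta_is\}$.
\STATE Bisect $[w-\ell u,w]$ a total of $2m$ times, each time keeping a half on which $\Psi$ has the larger slope. Denote the result again by $[w-\ell u,w]$.
\STATE If $\Psi(w)=\Phi(w)$, set $\theta_i\leftarrow\theta_i-2^{-j}G$. Otherwise set $\theta_i\leftarrow\theta_i+2^{-j}G$ and $w\leftarrow w+se_i$.
\ENDFOR
\ENDFOR
\STATE Return any $g\in\partial\Phi(w)$ in mode S, and $g=\sum_i\theta_ie_i$ in mode V.
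\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:esc} is the norm reduction loop of \cite{zhang}, in the form used in \cite{kl}, with Algorithm \ref{alg:search} replacing the line search.

\begin{algorithm}[ht]
\caption{Escape$(x)$}\label{alg:esc}
\begin{algorithmic}[1]
\STATE $g\leftarrow$ Search$(x,u)$ for a fixed unit vector $u$.
\WHILE{$\|g\|>\eps/2$}
\STATE $u\leftarrow-g/\|g\|$. If $\Phi(x+\delta u/4)\le\Phi(x)-\eta$, return $x+\delta u/4$.
\STATE $g'\leftarrow$ Search$(x,u)$. Replace $g$ by the shortest vector in $[g,g']$.
\ENDWHILE
\STATE Return ``stationary''.
\end{algorithmic}
\end{algorithm}

The augmented Lagrangian of Problem 1 is
\[
L_\rho(x,z,y)=f(x)+h(z)+\ip{y}{Ax-z}+(\rho/2)\|Ax-z\|^2 .
\]
A \emph{sweep} is one iteration of the ADMM in \cite{wz}. It minimizes $L_\rho$ over $x_1,\dots,x_n,z$ in turn and then adds $\rho(Ax-z)$ to $y$. For our purposes, any $x_i$-update that does not increase $L_\rho$ may replace the exact minimization. Algorithm \ref{alg:admm} combines sweeps and escape steps.

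\begin{algorithm}[ht]
\caption{ADMM with Escape Steps}\label{alg:admm}
\begin{algorithmic}[1]
\STATE Choose $\rho>2H$. Set $z^0=Ax^0$ and $y^0=\nabla h(z^0)$.
\FOR{$k=0,1,\dots$}
\STATE Obtain $(\tilde x,\tilde z,\tilde y)$ by one sweep from $(x^k,z^k,y^k)$.
\IF{$L_\rho(\tilde x,\tilde z,\tilde y)\le L_\rho(x^k,z^k,y^k)-\eta$}
\STATE $(x^{k+1},z^{k+1},y^{k+1})\leftarrow(\tilde x,\tilde z,\tilde y)$.
\ELSE
\STATE Run Escape$(\tilde x)$. If it returns ``stationary'', output $\tilde x$ and stop.
\STATE Let $x^{k+1}$ be the returned point, $z^{k+1}\leftarrow Ax^{k+1}$, $y^{k+1}\leftarrow\nabla h(z^{k+1})$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
The first two lemmas hold for any multi-convex $\Phi$ that is $G$-Lipschitz on $\B(x,\delta)$.

\begin{lemma}[Constructive Mean Value Inequality]\label{lem:search}
Algorithm \ref{alg:search} uses at most $4Nm(m+1)$ function values and returns $g$ with
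\[
\ip{g}{u}\ \ge\ \frac{\Phi(x+\delta u/4)-\Phi(x)}{\delta/4}-\frac\eps8 .
\]
In mode S, $g\in\partial_\delta\Phi(x)$. In mode V, $\dist(g,\partial_\delta\Phi(x))\le\eps/8$.
\end{lemma}

\begin{lemma}[Descent or Stationarity]\label{lem:esc}
Algorithm \ref{alg:esc} stops after at most $258G^2/\eps^2$ searches. It either returns $x^+$ with $\Phi(x^+)\le\Phi(x)-\eta$, or returns ``stationary'', in which case $x$ is $(\delta,\eps)$-stationary.
\end{lemma}

The next lemma extends Lemmas 1 and 2 of \cite{wz} to include the escape steps.

\begin{lemma}[Lagrangian Descent]\label{lem:desc}
Under Assumptions \ref{as:lip} and \ref{as:h}, each iteration of Algorithm \ref{alg:admm} satisfies $\Phi(\tilde x)\le L_\rho(\tilde x,\tilde z,\tilde y)\le L_\rho(x^k,z^k,y^k)\le\Phi(x^0)-k\eta$.
\end{lemma}

These lemmas give our main result.

\begin{theorem}[Deterministic Dimension-Free Rate]\label{th:rate}
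Under Assumptions \ref{as:lip} and \ref{as:h}, Algorithm \ref{alg:admm} outputs a $(\delta,\eps)$-stationary point of $\Phi$ within $I=1+32\Delta/(\delta\eps)$ iterations. In addition to the sweeps, it uses

\noindent a). in mode S, $O(IG^2\eps^{-2})$ subgradients and $O(IG^2\eps^{-2}\,n\log^2(2nG/\eps))$ values;

\noindent b). in mode V, $O(IG^2\eps^{-2}\,p\log^2(2pG/\eps))$ values.

\noindent The constants are absolute. Iterating Algorithm \ref{alg:esc} without sweeps gives the same guarantees under Assumption \ref{as:lip} alone.
\end{theorem}

\begin{theorem}[Convergence to a KKT Point]\label{th:kkt}
Under Assumptions \ref{as:lip} and \ref{as:h}, run Algorithm \ref{alg:admm} repeatedly with tolerances $\delta\ge\delta_t\to0$ and $G\ge\eps_t\to0$, starting each run at the previous output. Every limit point $x^*$ of the outputs satisfies
\[
0\in\partial f(x^*)+A^Ty^*,\qquad y^*=\nabla h(z^*),\qquad Ax^*=z^*
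\]
for some $z^*,y^*$. It is also a Nash point of $\Phi$. A limit point exists if the initial level set of $\Phi$ is bounded.
\end{theorem}

The subdifferential in Theorem \ref{th:kkt} is taken jointly in all blocks, so the theorem excludes the stalled point of the Introduction.

\subsection{Lower Bounds}
Both lower bounds take $h=0$ and $x^0=0$. The first shows that a different choice of penalties, proximal terms or block order cannot replace the joint subgradients of mode S. A \emph{block query} specifies a point $x$, an index $i$, and a convex quadratic $q$ on block $i$ that is bounded below. The answer is $f(x)$ and some minimizer of $f(x_1,\dots,x_{i-1},\cdot\,,x_{i+1},\dots,x_n)+q$. Every $x_i$-update of ADMM is a block query.

\begin{theorem}[Block Queries Are Not Enough]\label{th:block}
Consider two blocks of dimension $p/2$. For every deterministic algorithm making fewer than $(p-4)/6$ block queries, there is a convex $1$-Lipschitz $f$ with $f(0)-\inf f=1$, together with valid answers, such that the output is not $(\delta,\eps)$-stationary for any $\delta<1$ and $\eps<1/\sqrt2$.
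\end{theorem}

In particular, the linear dependence on $p$ in mode V is necessary. The second bound allows any \emph{local oracle}, meaning one whose answer is the same for functions that agree near the query point. For example, it may return the value and the entire subdifferential.

\begin{theorem}[Optimality of the Rate]\label{th:low}
There is an absolute constant $c>0$ with the following property. Let $\nu=\lceil\log_2(100(\Delta/(\delta\eps)+G/\eps))\rceil$, and suppose that $G\ge8000\nu^2\eps$ and $\Delta\ge2200\nu\delta\eps$. In sufficiently large dimension, for every randomized algorithm making at most
\[
\frac{c\,\Delta G^2}{\delta\eps^3\nu^3}
\]
local oracle queries, there is a $G$-Lipschitz biconvex $f$ with $f(0)-\inf f\le\Delta$ on which the output is $(\delta,\eps)$-stationary with probability at most $1/4$.
\end{theorem}

Splitting a block preserves multi-convexity. Hence, for every fixed $n\ge2$ and in the range of Theorem \ref{th:low}, the deterministic and randomized dimension-free complexities are both $\tilde\Theta(\Delta G^2\delta^{-1}\eps^{-3})$.

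\section{Applications}\label{sec:app}
\subsection{Multi-convex Inequality Constraints}
A finite maximum of multi-convex functions is multi-convex. Thus finitely many multi-convex inequalities can be written as one constraint $l(x)\le0$, and
\[
\Phi_x(v)=\max\{\Phi(v)-\Phi(x),\ l(v)\}
\]
is multi-convex in $v$. This gives a deterministic version, for multi-convex data, of the randomized method of Grimmer and Jia \cite{gj}.

\begin{corollary}\label{cor}
Let $l(x^0)\le0$, and let $\Phi$ and $l$ be $G$-Lipschitz on $\B(x,\delta)$ for every feasible $x$ with $\Phi(x)\le\Phi(x^0)$. At each current point $x$, apply Escape$(x)$ to $\Phi_x$, using a subgradient of an active function in mode S. All iterates are feasible. Within the bounds of Theorem \ref{th:rate}, the method stops at a point $x$ with
\[
\|\alpha g+(1-\alpha)g'\|\le\eps
\]
for some $\alpha\in[0,1]$, $g\in\partial_\delta\Phi(x)$ and $g'\in\partial_\delta l(x)$, where $\alpha=1$ unless $l(x)\ge-2G\delta$.
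\end{corollary}

This is an approximate Fritz John condition. Nonnegative matrix factorization with an $\ell_1$ loss is an example, with $l$ the maximum of the negated entries of the factors.

\subsection{Learning with Sign Constraints}
The multi-task and signed-network models of \cite{wz} prescribe the signs of certain products of weights, and they penalize violations by a squared hinge. Theorems \ref{th:rate} and \ref{th:kkt} also cover the unsquared hinge, as in
\[
\sum\nolimits_i\big(Loss_i(w_i)+\Omega_i(w_i)\big)+\beta\sum\nolimits_{i,j}\max\{0,-w_{i,j}w_{i+1,j}\},\qquad\beta>0 .
\]
It suffices that the losses are finite, convex and bounded below, and that the regularizers are finite, convex and coercive. Nonsmooth terms such as $\ell_1$ norms are placed in $f$. This particular objective is weakly convex, so the modulus-dependent bounds of Section \ref{sec:rel} apply to it as well.

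\section{Conclusions}\label{sec:con}
Convexity in each block suffices to compute approximate stationary points deterministically and without dependence on the dimension. For a fixed number $n\ge2$ of blocks, randomization can improve the worst-case rate by at most logarithmic factors in the range of Theorem \ref{th:low}.

These are oracle complexity results, and we report no experiments. The search assumes exact function values, and its shortest segment has length $2^{-2Nm^2}\delta/4$, so a literal implementation requires extended precision. We have not shown that the factor $n$ in Theorem \ref{th:rate}a) is necessary.

\appendix
\section{Preliminary Lemmas}
\begin{lemma}\label{lem:block}
If $\Phi$ is multi-convex and $g\in\partial\Phi(v)$, then
\begin{equation}\label{eq:block}
\Phi(v+e)\ge\Phi(v)+\ip{g}{e}\quad\text{for every block direction }e.
\end{equation}
\end{lemma}
\begin{proof}
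At a point of differentiability, $g=\nabla\Phi(v)$ satisfies \eqref{eq:block} by convexity along $e$. The inequality passes to limits of such pairs $(v,g)$, and then to convex combinations of the limiting gradients.
\end{proof}

For $s>0$ and $T,r\ge0$, Burkholder's function \cite{burk} is, up to sign and scale,
\[
B_s(T,r)=\begin{cases}(r^2-T^2)/s,&T+r\le s,\\ 2r-s,&T+r>s.\end{cases}
\]
It is continuous, nonincreasing in $T$, nondecreasing in $r$, and $2$-Lipschitz in each argument. The function $B_s(0,\cdot)$ is convex and nonnegative, and
\begin{equation}\label{eq:B}
B_s(T,r)=B_s(0,r)-\min\{T,(s-r)_+\}^2/s .
\end{equation}

\begin{lemma}\label{lem:burk}
If $U$ has orthonormal columns and $C$ is a nonempty closed set, then $B_s\big(\dist(U^T(x_1+x_2),C),\|x_1-x_2\|\big)$ is biconvex.
\end{lemma}
\begin{proof}
By monotonicity in $T$, this function is the supremum over $c\in C$ of the functions obtained from $C=\{c\}$. So let $T=\|U^T(x_1+x_2)-c\|$ and $r=\|x_1-x_2\|$, and restrict to a line on which one block moves with velocity $e$.

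On this line $2r-s$ is convex. So is $r^2-T^2$, whose second derivative is $2\|e\|^2-2\|U^Te\|^2\ge0$. Where $r<s$, the function $B_s$ is the maximum of $(r^2-T^2)/s$ and $2r-s$, and is therefore locally convex. Where $r\ge s$, it equals its convex global minorant $2r-s$. Hence the restriction is continuous and has a local supporting line at every point, which implies convexity.
\end{proof}

\section{Proofs of Lemmas \ref{lem:search}--\ref{lem:desc}}
\begin{proof}[of Lemma \ref{lem:search}]
Call Lines 5--7 a round, and call $\B(w,2\ell)$ the current ball. The first ball lies in $\B(x,3\delta/4)$. Always $|\theta_i|\le G$ and $\lambda\le1/4$.

Consider a round that starts with $w,\ell$, direction $e=e_i$ and threshold $\theta=\theta_i$. Let $[w'-\ell'u,w']$ be the segment after Line 6, so that $\ell'=\lambda^2\ell$. Let $w^+\in\{w',w'+se\}$ be the point after Line 7.

\emph{Step 1: the balls are nested.} We have $\|w'-w\|+s+2\ell'\le(1+\lambda+2\lambda^2)\ell<2\ell$. So $\B(w',2\ell')$ and $\B(w'+se,2\ell')$ both lie in $\B(w,2\ell)$, as do all points queried in the round. The Lipschitz bound thus applies throughout.

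\emph{Step 2: a round lowers the slope of $\Phi$ by at most $2\lambda G$.} On the old segment, $0\le\Psi-\Phi\le2Gs$. Hence the slope of $\Psi$ there is at least that of $\Phi$ minus $2\lambda G$. A slope is the average of the slopes on the two halves, so bisection does not lower it.

Line 7 selects a term of the maximum that equals $\Psi$ at $w'$. That term is at most $\Psi$ at $w'-\ell'u$. Therefore
\[
\Phi(w^+)-\Phi(w^+-\ell'u)\ge\Psi(w')-\Psi(w'-\ell'u),
\]
which proves the claim.

\emph{Step 3: the range of the partial derivative is halved.} Call $g$ admissible if it satisfies \eqref{eq:block} at some point $v$ of the current ball. We show that after $j$ rounds for index $i$, every admissible $g$ satisfies
\begin{equation}\label{eq:inv}
|\ip{g}{e_i}-\theta_i|\le2^{-j}G+4\lambda G .
\end{equation}
For $j=0$ this follows from \eqref{eq:block} and the Lipschitz bound. Consider round $j\ge1$, and let $g$ satisfy \eqref{eq:block} at $v\in\B(w^+,2\ell')$.

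If $w^+=w'$, then $\Phi(w'+se)-\Phi(w')\le\theta s$, so
\[
\ip{g}{e}\le\frac{\Phi(v+se)-\Phi(v)}s\le\theta+\frac{4G\ell'}s=\theta+4\lambda G .
\]
By Step 1 and induction, $\ip{g}{e}\ge\theta-2^{1-j}G-4\lambda G$ still holds. These two bounds give \eqref{eq:inv} with the new threshold $\theta-2^{-j}G$.

If $w^+=w'+se$, then $\Phi(w^+)-\Phi(w^+-se)>\theta s$, so
\[
\ip{g}{e}\ge\frac{\Phi(v)-\Phi(v-se)}s\ge\theta-4\lambda G .
\]
With the inherited upper bound, this gives \eqref{eq:inv} with the new threshold $\theta+2^{-j}G$.

\emph{Step 4: the output.} By nesting, at the end every admissible $g$ satisfies $|\ip{g}{e_i}-\theta_i|\le5\lambda G$ for all $i$. Put $\vartheta=\sum_i\theta_ie_i$. The $e_i$ are orthonormal and their span contains $u$, so $|\ip{g-\vartheta}{u}|\le5\lambda G\sqrt N$. By Lemma \ref{lem:block}, all Clarke subgradients on the final ball are admissible.

Let $\sigma$ be the initial slope of $\Phi$. By Lebourg's mean value theorem \cite{clarke}, the final slope equals $\ip{g^\circ}{u}$ for some Clarke subgradient $g^\circ$ on the final segment. Step 2 gives $\ip{g^\circ}{u}\ge\sigma-2\lambda GNm$. Consequently, for $g=\vartheta$ and for every admissible $g$,
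\[
\ip{g}{u}\ge\sigma-2\lambda GNm-10\lambda G\sqrt N\ge\sigma-7\lambda GNm\ge\sigma-\eps/8,
\]
where we used $m\ge2$ and \eqref{eq:m}.

The final $w$ lies in $\B(x,\delta)$. In mode V the $e_i$ form a basis, so $\vartheta$ is within $5\lambda G\sqrt N\le\eps/8$ of $\partial\Phi(w)$. Finally, each of the $Nm$ rounds evaluates $\Psi$ at $2m+2$ points, at a cost of two values per point.
\end{proof}

\begin{proof}[of Lemma \ref{lem:esc}]
We follow the norm reduction argument of \cite{kl,zhang}. By Lemma \ref{lem:search} and the convexity of $\partial_\delta\Phi(x)$, all vectors $g,g'$ lie within $\eps/8$ of this set. So the answer ``stationary'' is correct. The subgradients involved are taken in $\B(x,3\delta/4)$, which gives $\|g\|,\|g'\|\le2G$.

If the test in Line 3 fails, the initial slope exceeds $-\eps/8$. Then $\ip{g'}{u}\ge-\eps/4\ge-\|g\|/2$, that is, $\ip{g'}{g}\le\|g\|^2/2$. For $t\in[0,1]$ we get
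\[
\|g+t(g'-g)\|^2\le(1-t)\|g\|^2+16G^2t^2 .
\]
The choice $t=\|g\|^2/(32G^2)$ bounds the new squared norm by $\|g\|^2(1-\|g\|^2/(64G^2))$. Thus each update raises $\|g\|^{-2}$ by at least $1/(64G^2)$, or makes $g=0$. The loop continues only while $\|g\|^{-2}<4/\eps^2$. There are therefore at most $256G^2/\eps^2+2\le258G^2/\eps^2$ searches.
\end{proof}

\begin{proof}[of Lemma \ref{lem:desc}]
Optimality of $\tilde z$ and the dual update give $\tilde y=\nabla h(\tilde z)$. Hence $y^k=\nabla h(z^k)$ for all $k$. In a sweep, the $x$-updates do not increase $L_\rho$. The $z$-update lowers it by at least $(\rho/2)\|\tilde z-z^k\|^2$, by strong convexity. The dual update raises it by $\|\tilde y-y^k\|^2/\rho\le(H^2/\rho)\|\tilde z-z^k\|^2$. Since $\rho>2H$, this proves the middle inequality.

The first inequality follows from $h(A\tilde x)\le h(\tilde z)+\ip{\tilde y}{A\tilde x-\tilde z}+(H/2)\|A\tilde x-\tilde z\|^2$.

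The last inequality is an equality for $k=0$. Suppose it holds for $k$. If the sweep is accepted, it holds for $k+1$ by Line 4. Otherwise $\Phi(\tilde x)\le\Phi(x^0)$, so Lemma \ref{lem:esc} applies. If the algorithm continues, then $L_\rho(x^{k+1},z^{k+1},y^{k+1})=\Phi(x^{k+1})\le\Phi(\tilde x)-\eta$, which completes the induction.
\end{proof}

\section{Proofs of Theorems \ref{th:rate}--\ref{th:block} and Corollary \ref{cor}}
\begin{proof}[of Theorem \ref{th:rate}]
By Lemma \ref{lem:desc}, iteration $k$ occurs only if $k\eta\le\Delta$. Each iteration calls Algorithm \ref{alg:esc} at most once. Lemmas \ref{lem:search} and \ref{lem:esc} give correctness and the query counts. Without sweeps, every call except the last lowers $\Phi$ by at least $\eta$, so the same counts hold.
\end{proof}

\begin{proof}[of Theorem \ref{th:kkt}]
By Lemma \ref{lem:desc}, the outputs $\hat x^t$ stay in the initial level set. Thus Assumption \ref{as:lip} covers every run, and a limit point exists if this set is bounded.

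Let $\hat x^t\to x^*$ along a subsequence, and let $\gamma>0$. The map $\partial\Phi$ is upper semicontinuous with compact convex values \cite{clarke}. So $\partial_{\delta_t}\Phi(\hat x^t)\subset\partial\Phi(x^*)+\B(0,\gamma)$ for large $t$ in the subsequence. Hence $\dist(0,\partial\Phi(x^*))\le\gamma$ for all $\gamma>0$, and $0\in\partial\Phi(x^*)$. Since $h$ is continuously differentiable, $\partial\Phi(x^*)=\partial f(x^*)+A^T\nabla h(Ax^*)$. The Nash property is \eqref{eq:block} with $g=0$.
\end{proof}

\begin{proof}[of Theorem \ref{th:block}]
We hide a direction, as in \cite{jordan,ts}. Answer each query with the value $0$ and a minimizer $c$ of $q$. After $T<(p-4)/6$ queries, the blocks of the query points, the answers $c$ and the blocks of the output form at most $3T+2<p/2$ vectors. Choose a unit vector $v$ orthogonal to all of them, and let
\[
f(x_1,x_2)=\max\{\ip{v}{x_1},\ip{v}{x_2},-1\}.
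\]
Then $f$ vanishes at the query points. With one block fixed as in a query, $f$ is nonnegative and vanishes at $c$, so all answers are valid. On a ball of radius $\delta<1$ about the output, all subgradients lie in the segment $[(v,0),(0,v)]$. This segment has distance $1/\sqrt2$ from the origin.
\end{proof}

\begin{proof}[of Corollary \ref{cor}]
A subgradient of an active function satisfies \eqref{eq:block} for $\Phi_x$. It is therefore admissible in the proof of Lemma \ref{lem:search}, and the count in Lemma \ref{lem:esc} is unchanged. For feasible $x$ we have $\Phi_x(x)=0$. So a returned point satisfies $\Phi(x^+)\le\Phi(x)-\eta$ and $l(x^+)\le-\eta$, and there are at most $I$ calls.

At termination, some convex combination of subgradients of active functions on $\B(x,\delta)$ has norm at most $\eps$. In mode V this uses the fact that the Clarke subdifferential of a maximum lies in the convex hull of those of the active functions \cite{clarke}. Grouping the terms gives $\alpha,g,g'$. If $l$ is active at some $v\in\B(x,\delta)$, then $l(x)\ge\Phi(v)-\Phi(x)-G\delta\ge-2G\delta$.
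\end{proof}

\section{Proof of Theorem \ref{th:low}}
\subsection{The Hard Function}
Fix an integer $J\ge1$, an even integer $K\ge2$, and an integer $\nu$ with $R:=2^\nu\ge100(J+\sqrt K)$. Put $d=JK$ and $\tau=1/(20d^2)$. Then $2\tau d\sqrt K\le0.1$ and $\tau\sqrt d\le0.05$. Split $\{1,\dots,d\}$ into consecutive stages $I_1,\dots,I_J$ of size $K$.

Let $U\in\R^{p'\times d}$ have orthonormal columns. For $x=(x_1,x_2)\in\R^{p'}\times\R^{p'}$, set $a=U^T(x_1+x_2)$ and $r=\|x_1-x_2\|$. Both are $\sqrt2$-Lipschitz in $x$. Define
\begin{align*}
M_j&=-\sqrt K\min\nolimits_{\ell\in I_j}(a_\ell+2\tau\ell),&
\mu_j&=K^{-1/2}\sum\nolimits_{\ell\in I_j}a_\ell,\\
D_j&=\big\|((7-\mu_i)_+)_{i<j}\big\|,&
T_j&=\big\|((a_\ell-\tau)_+)_{\ell>jK}\big\|,\\
S&=\big\|((-a_\ell-\tau)_+)_{\ell\le d}\big\|,&
B&=B_1+B_2+B_4+\dots+B_R,
\end{align*}
and
\[
P_j=M_j+D_j+S+B(T_j,r)-8j .
\]
The functions $M_j,D_j,S$ are convex, and $T_j$ is the distance from $a$ to a closed set. So $P_j$ is biconvex by Lemma \ref{lem:burk}. Each of its terms is nonincreasing in every $a_\ell$. Moreover, $P_j(0)\le0$, and $P_j$ is $\Lambda$-Lipschitz with $\Lambda=2\sqrt K+8\nu+12$.

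For a sufficiently large $\Gamma$, depending only on $J,K,\nu$, let
\[
Z(x)=2\Lambda(\|x\|-\Gamma),\qquad W=\max\{P_1,\dots,P_J,\ -8J-3,\ Z\}.
\]
Then $W$ is biconvex and $2\Lambda$-Lipschitz, $W(0)\le0$, and $\inf W\ge-11J$. The term $Z$ handles queries of large norm: since $P_j(x)\le\Lambda\|x\|$, we have $W=Z$ when $\|x\|>2\Gamma$. For $1\le t\le d$, consider the open set
\[
E_t=\{x:\ |a_\ell|<\tau\text{ for all }\ell\ge t\}.
\]

\begin{lemma}\label{lem:hide}
On $E_t$, the function $\max_jP_j$ depends only on $r$ and $a_1,\dots,a_t$.
\end{lemma}
\begin{proof}
Let $t\in I_j$. For $\ell>t$ we have $a_t+2\tau t<a_\ell+2\tau\ell$, so these coordinates do not affect $M_j$. They contribute nothing to $S$ or to any $T_i$. Hence $P_1,\dots,P_j$ have the stated dependence. It remains to show that $P_i<P_j$ for $i>j$.

For such $i$ we have $T_i=T_j=0$, $M_i\le0$ and $|\mu_i|\le0.05$. Also $M_j\ge-0.15$ and $-\mu_j\le M_j+0.1$, so $(7-\mu_j)_+\le7.1+M_j$. The triangle inequality gives $D_i\le D_j+M_j+7.1(i-j)$. Therefore $P_i-P_j\le-0.9(i-j)<0$.
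\end{proof}

\begin{lemma}\label{lem:non}
If $\bar x\in E_{d/2+1}$ or $\|\bar x\|>3\Gamma$, then $\dist(0,\partial_{1/2}W(\bar x))\ge1/(72\nu)$.
\end{lemma}
\begin{proof}
Let $O$ be the open ball of radius $0.7$ about $\bar x$. It suffices to find $w'$ with
\begin{equation}\label{eq:dir}
\|w'\|\le6\nu,\qquad\ip{\nabla W(x)}{w'}\le-1/12\quad\text{for almost every }x\in O .
\end{equation}
If $\|\bar x\|>3\Gamma$, then $W=Z$ on $O$, and $w'=-\bar x/\|\bar x\|$ works. So assume $\bar x\in E_{d/2+1}$.

We discard the null set on which one of the functions above is not differentiable, or on which some $T_j+r$ equals one of the scales $s$. Then $\nabla W$ is the gradient of any active term. Bars denote values at $\bar x$. On $O$ we have $\|a-\bar a\|\le1$ and $|r-\bar r|\le1$.

The last $K/2$ coordinates of $\bar a$ are smaller than $\tau$. At each $x\in O$, one of them has changed by at most $\sqrt{2/K}$. Hence $M_J\ge-\sqrt2-0.15>-2$. Since $T_J=0$, we get $P_J>-8J-2$, so the constant term of $W$ is inactive on $O$.

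We first construct $w$ such that
\begin{equation}\label{eq:w}
\|w\|\le2\nu,\qquad\ip{\nabla P_j(x)}{w}\le-1/11\quad\text{whenever $P_j$ is active at }x\in O .
\end{equation}

\emph{Case 1: $\bar r\ge3$.} Put $b=(\bar x_1-\bar x_2)/\bar r$ and $w=(-b,b)/2$. Along $w$, the vector $a$ is constant and $r$ decreases at rate at least $(\bar r-1)/(\bar r+1)\ge1/2$. Since $r\ge2$, the term $B_1$ gives $\partial_rB\ge2$. Thus \eqref{eq:w} holds.

In the remaining cases we take $w=(Uv,Uv)/2$ with $v\ge0$. Then $\|w\|\le\|v\|$, the vector $a$ moves with velocity $v$, and $r$ is constant. No term of any $P_j$ increases along such a direction.

\emph{Case 2: $\bar S\ge3$.} Take $v_\ell=(-\bar a_\ell-\tau)_+/\bar S$. Then $S$ decreases at rate at least $(\bar S-1)/(\bar S+1)\ge1/2$, which gives \eqref{eq:w}.

\emph{Case 3: $\bar r<3$ and $\bar S<3$.} On $O$ we have $r\le4$ and $S\le4$, and hence $M_j\le4\sqrt K$. If $T_j\ge R/2$, then \eqref{eq:B} gives $B(T_j,r)\le B(0,r)-R/4$. Using $D_j\le D_J$, we then obtain
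\[
P_j-P_J\le4\sqrt K+2+8J-R/4<0 .
\]
So every active index has $T_j<R/2$, and therefore $\bar T_j<R$. Also $\bar D_j\le7\sqrt J+\bar S+\tau\sqrt d<R$ for all $j$. Every index that is active somewhere in $O$ thus belongs to one of the following three families.

(i) \emph{Indices with $3\le\bar D_j<R$.} Group them by the dyadic interval $[2^i,2^{i+1})$ containing $\bar D_j$. There are at most $\nu-1$ groups. In a group, let $j_0$ be the smallest index, and let $\xi=((7-\bar\mu_i)_+)_{i<j_0}$, padded with zeros. Define a unit vector by $v_\ell=\xi_i/(\sqrt K\|\xi\|)$ for $\ell\in I_i$. Along it, $\mu$ moves with velocity $\xi/\|\xi\|$.

For $j$ in the group and $x\in O$, let $\xi'$ be the vector whose norm defines $D_j(x)$. Its restriction to $i<j_0$ is within $1$ of $\xi$, and $\|\xi'\|\le2\|\xi\|+1$. So $D_j$ decreases at rate
\[
\frac{\ip{\xi'}{\xi}}{\|\xi'\|\,\|\xi\|}\ge\frac{\|\xi\|-1}{2\|\xi\|+1}\ge\frac27 .
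\]

(ii) \emph{Indices with $3\le\bar T_j<R$.} Group them dyadically by $\bar T_j$, again into at most $\nu-1$ groups. In a group, let $j_0$ be the largest index, let $\xi=((\bar a_\ell-\tau)_+)_{\ell>j_0K}$, padded with zeros, and put $v=\xi/\|\xi\|$. The same computation shows that $T_j$ increases at rate at least $2/7$ for each $j$ in the group.

Where $P_j$ is active, $2\le T_j+r<R$. So some scale $s\le R$ satisfies $T_j+r<s\le2(T_j+r)$. Since $T_j\ge2$ and $r\le4$, we get $\partial_TB\le-2T_j/s\le-1/3$. Hence $B(T_j,r)$ decreases at rate at least $2/21$.

(iii) \emph{Indices with $\bar D_j<3$ and $\bar T_j<3$.} There are at most two. Indeed, suppose that $j$ and $i\ge j+2$ both qualify. Then $\bar T_j<3$ gives $\bar\mu_{j+1}<4$, while $\bar D_i<3$ gives $\bar\mu_{j+1}>4$. For each qualifying $j$, let $v$ equal $K^{-1/2}$ on $I_j$ and zero elsewhere. Along it, $M_j$ decreases at rate $1$.

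We have chosen at most $2\nu$ nonnegative unit vectors. Let $v$ be their sum. No summand increases any term of $P_j$, and for each active $j$ some summand decreases a term at rate at least $2/21>1/11$. This proves \eqref{eq:w}.

If $Z$ is inactive throughout $O$, then $w'=w$ satisfies \eqref{eq:dir}. Otherwise $Z\ge-11J$ somewhere in $O$, so $\|\bar x\|\ge\Gamma-11J-1$. By \eqref{eq:B}, we can write $P_j=Q_j-\sum_sY_s$, where $Q_j$ is convex, $Q_j(0)\le0$ and $Y_s=\min\{T_j,(s-r)_+\}^2/s$. If $P_j$ is active at $x$, then
\[
\ip{\nabla Q_j(x)}{x}\ge Q_j(x)-Q_j(0)\ge P_j(x)\ge-11J .
\]
Where $T_j+r>s$, we have $Y_s=(s-r)_+^2/s$ and $\ip{\nabla Y_s}{x}\le0$. Where $T_j+r<s$, we have $Y_s=T_j^2/s$ and $\ip{\nabla Y_s}{x}\le2T_j(T_j+\tau\sqrt d)/s\le2(R+1)$. Thus $\ip{\nabla P_j(x)}{\bar x}\ge-C_0$, where $C_0=11J+2(\nu+1)(R+1)+\Lambda$ does not depend on $\Gamma$.

Put $w'=w-4\nu\bar x/\|\bar x\|$. For $\Gamma$ large, every active $P_j$ satisfies
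\[
\ip{\nabla P_j}{w'}\le-1/11+4\nu C_0/\|\bar x\|\le-1/12 .
\]
For $\Gamma$ large we also have $\ip{x}{\bar x}\ge\frac34\|x\|\|\bar x\|$ on $O$, so $\ip{\nabla Z}{w'}\le2\Lambda(2\nu-3\nu)\le-1$. This proves \eqref{eq:dir}.
\end{proof}

\subsection{Random Rotation and Scaling}
\begin{proof}[of Theorem \ref{th:low}]
Consider an algorithm that makes $d/2$ queries $x^1,\dots,x^{d/2}$ to $W$ and outputs $x^{d/2+1}$. Fix its random seed, and draw $U$ uniformly among the matrices with orthonormal columns.

Let $W_t$ be $W$ with $a_{t+1},\dots,a_d$ replaced by zero. It depends only on the first $t$ columns of $U$. It agrees with $W$ on $E_t$, by Lemma \ref{lem:hide}, and on $\{\|x\|>2\Gamma\}$, where both equal $Z$.

Simulate the algorithm by answering query $t$ with the oracle for $W_t$. Then $x^t$ is determined by the first $t-1$ columns. Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $p'-d$. If $\|x^t\|\le3\Gamma$ and $\ell\ge t$, the conditional second moment of $a_\ell(x^t)$ is therefore at most $18\Gamma^2/(p'-d)$.

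Take $p'\ge d+72\Gamma^2d^2/\tau^2$. By Chebyshev's inequality and a union bound over at most $d^2$ pairs $(t,\ell)$, with probability at least $3/4$ every $t\le d/2+1$ satisfies $x^t\in E_t$ or $\|x^t\|>3\Gamma$. On this event, $W_t=W$ near $x^t$ for every $t$. By locality of the oracle, the simulation is then the true run, and Lemma \ref{lem:non} applies to its output. Averaging over the seed yields a fixed $U$ for which the output satisfies $\dist(0,\partial_{1/2}W)\ge1/(72\nu)$ with probability at least $3/4$.

Now take $\nu$ as in the theorem. Let $J=\lfloor\Delta/(2200\nu\delta\eps)\rfloor$, and let $K$ be the largest even integer not exceeding $(G/(800\nu\eps))^2$. The hypotheses give $J\ge1$, $K\ge2$ and $2^\nu\ge100(J+\sqrt K)$. Define
\[
f(x)=200\nu\delta\eps\;W\big(x/(2\delta)\big).
\]
Its initial gap is at most $2200\nu\delta\eps J\le\Delta$. Its Lipschitz constant is at most
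\[
200\nu\eps\Lambda\le400\nu\eps\sqrt K+4000\nu^2\eps\le G .
\]
A local oracle for $f$ is, after rescaling, a local oracle for $W$. Since $\partial_\delta f(x)=100\nu\eps\,\partial_{1/2}W(x/(2\delta))$, the output satisfies $\dist(0,\partial_\delta f)\ge100\eps/72>\eps$ with probability at least $3/4$. Finally, $d/2=JK/2\ge c\Delta G^2/(\delta\eps^3\nu^3)$ for an absolute constant $c>0$.
\end{proof}
\end{document}
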